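# THE CRITICAL RATE FOR ALMOST CONVERGENCE IN CASCADES OF NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

We determine how fast the input to a convergent net must settle in order that almost every trajectory of the driven net converge. For smooth nets it suffices to beat the trace of the linearization at each saddle instead of each eigenvalue. For $C^r$ nets the critical rate is a weighted mean, with weight $1/r$ on the eigenvalue.

## Cascades and rates

A net with state $x$ feeding a net with state $y\in\mathbf R^n$ is modeled by

$$\dot x=F(x),\qquad \dot y=G(x,y).\tag{1}$$

Throughout, $F$ and $G$ are $C^1$ and all trajectories are attracted to one bounded set. Fix an *input* $x(t)$ which tends to an equilibrium $p$ at *rate* $a>0$, meaning

$$\limsup_{t\to\infty}t^{-1}\log|x(t)-p|\le -a .$$

A *response* is a solution of $\dot y=G(x(t),y)$. "Almost every response" refers to Lebesgue measure on the initial values $y(0)$.

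The *limit net* is the vector field $g=G(p,\cdot)$, with flow $\Phi_t$. It is *convergent* if all its trajectories converge. By a *saddle* we mean any equilibrium that is not asymptotically stable. For $c,d>0$ we say $g$ has *type* $(c,d)$ if it is convergent and, at every saddle, the eigenvalues of $Dg$ have real parts $\ge -c$ and the trace is $\ge -d$.

Theorem 5 of Hirsch [1] makes every trajectory of (1) converge by comparing the input rate with each eigenvalue of the limit net. Its later form is the shadowing theorem of Hirsch [2] and Benaïm and Hirsch [3], whose rate Schreiber [4] expressed by Liapunov exponents. For type $(c,d)$ these results say that every response converges if $a>c$.

No rate is needed when the chain recurrent set of $g$ is finite [5]. This hypothesis underlies the theorem of Welde, Kvalheim and Kumar [6] on almost global stability of cascades. But a convergent net may have cycles of saddle connections, and a vanishing input can keep a response going around one; see Thieme [7].

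In running a net one cares about almost every initial state rather than every one. We ask what rate is needed for that. The answer involves the trace and the degree of smoothness, neither of which appears in the results above.

**Theorem 1** Let $r\in\{1,2,\dots,\infty\}$ and $c,d>0$, and put

$$a_r=\frac1r\,c+\Big(1-\frac1r\Big)\min(c,d).$$

(a) If $g$ is $C^r$ of type $(c,d)$ and $a>a_r$, then almost every response converges.

(b) If $0<a<a_r$, there is a $C^r$ cascade

$$\dot x=-ax,\qquad \dot y=g(y)+xf(y),\tag{2}$$

with a bounded attracting set, with all equilibria hyperbolic and with $g$ of type $(c,d)$, whose nonconvergent trajectories fill a set of positive measure.

(c) If $0<a<c$, there is a $C^\infty$ cascade of the same kind with at least one nonconvergent trajectory.

Thus Hirsch's bound $c$ is the right one for convergence of every trajectory, and also for almost every trajectory of $C^1$ nets. When $d<c$, each further derivative lowers the almost everywhere threshold, down to $d$. We leave the borderline $a=a_r$ undecided. Like the systems of Hirsch's Theorem 5, the examples are general vector fields, with no special network form imposed.

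## Almost convergent cascades

The trace enters for the following reason. A smooth convergent flow stretches almost nothing exponentially, so at most points no direction can shrink much faster than volume does. Our first lemma makes this quantitative. Its proof uses Yomdin's reparametrization method [8], in the refined form for curves due to Burguet [9, 10]. We give the whole argument because we need an integral estimate with an exact exponent.

Let $P$ be a $C^r$ diffeomorphism of $\mathbf R^n$ and $\Lambda$ a compact set. Let $L\ge2$ bound $\|DP\|$ and $\|(DP)^{-1}\|$ on $\Lambda$, and put $A(b)=\max(1,\|DP(b)\|)$. For $b_0,\dots,b_m\in\Lambda$ define

$$B(b_0,\dots,b_m)=\{y:\ |P^iy-b_i|\le\varepsilon,\ 0\le i\le m\}.$$

**Lemma 1** Let $2\le r<\infty$ and $\sigma\ge r/(r-1)$. There is a constant $K$, depending only on $r,n,\sigma$, such that for all small enough $\varepsilon$, all $m$ and all $b_i\in\Lambda$,

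$$\int_{B(b_0,\dots,b_m)}\|DP^m\|^\sigma\,dy\ \le\ K(K\log L)^m\prod_{i<m}A(b_i)^{\sigma-1}.$$

**Proof** The value of $K$ may increase from line to line. Take $\varepsilon\le1$ so small that, within $4\varepsilon$ of any $b\in\Lambda$,

$$\|DP\|\le2A(b),\qquad \|(DP)^{-1}\|\le 2L,\qquad \varepsilon\|D^jP\|\le1\quad(2\le j\le r).$$

Call a $C^r$ arc $\gamma:[0,1]\to\mathbf R^n$ *straight* if $\ell=\min|\gamma'|>0$ and $|\gamma^{(j)}|\le\ell/2$ for $2\le j\le r$. Subarcs, affinely reparametrized, are again straight. A straight arc has $|\gamma'|\le3\ell/2$ and $|\gamma(1)-\gamma(0)|\ge\ell/2$. Say it is *at* $b$ if both endpoints are within $\varepsilon$ of $b$. In that case $\ell\le4\varepsilon$, the length is at most $6\varepsilon$, and the arc lies within $4\varepsilon$ of $b$.

Let $\gamma$ be a straight arc at $b_i$, and write $A=A(b_i)$ and $v=(P\gamma)'$. The chain rule gives $|v^{(r-1)}|\le KA\ell$. For $\alpha$ an integer power of 2, let $E_\alpha$ be the set of parameters where

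$$\alpha\le|v|/|\gamma'|<2\alpha,\qquad |P\gamma-b_{i+1}|\le\varepsilon .$$

At most $K\log L$ of these sets are nonempty, and for those $\alpha\le2A$. We claim that, up to finitely many points, $E_\alpha$ is covered by at most $K(A/\alpha)^{1/(r-1)}$ intervals on each of which $P\gamma$ is a straight arc at $b_{i+1}$.

Cut $[0,1]$ into at most $K(A/\alpha)^{1/(r-1)}$ intervals $I$ with $|I|^{r-1}\max|v^{(r-1)}|\le\alpha\ell/4$. On each $I$, $v$ is within $\alpha\ell/4$ of a Taylor polynomial $w$ of degree at most $r-2$. On $E_\alpha$ we have $\alpha\ell\le|v|\le3\alpha\ell$. Therefore $E_\alpha\cap I$ lies in the set where $\alpha\ell/2\le|w|\le4\alpha\ell$. Since $|w|^2$ is a polynomial, this set has at most $K$ components.

On a component $J$ that is not a point, $\alpha\ell/4\le|v|\le5\alpha\ell$. The Landau–Kolmogorov inequality on $J$ gives

$$|J|^j\max|v^{(j)}|\le K\big(\max|v|+|J|^{r-1}\max|v^{(r-1)}|\big)\le K\alpha\ell,\qquad1\le j\le r-1 .$$

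So $J$ can be cut into a bounded number of equal parts $J'$ with $|J'|^j|v^{(j)}|\le\alpha\ell/8$. On each of them $P\gamma$ is straight. Shrink each $J'$ to the smallest closed interval containing its parameters with $|P\gamma-b_{i+1}|\le\varepsilon$. This proves the claim.

Now let $S_i$ be the supremum, over straight arcs $\gamma$ at $b_i$, of

$$\int\Big(\frac{|(P^{m-i}\gamma)'|}{|\gamma'|}\Big)^\sigma|\gamma'|\,dt,$$

taken over the parameters with $\gamma(t)\in B(b_i,\dots,b_m)$. Then $S_m\le6\varepsilon$. The integrand for $\gamma$ is $(|v|/|\gamma'|)^{\sigma-1}$ times the integrand for $P\gamma$ at stage $i+1$. Because $\sigma-1\ge1/(r-1)$, the claim yields

$$S_i\le\sum_\alpha(2\alpha)^{\sigma-1}K(A/\alpha)^{1/(r-1)}S_{i+1}\le(K\log L)\,A^{\sigma-1}S_{i+1}.$$

Chords of the $\varepsilon$-ball about $b_0$ are straight arcs at $b_0$. Apply the bound for $S_0$ to the chords parallel to each coordinate axis, and use Fubini's theorem. QED

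We next prove a shadowing theorem in which $g$ need not be convergent. Let $\Lambda$ be a compact invariant set of $\Phi$, with topological entropy $h$. For $0\le\theta\le1$ define

$$H_t(y)=\theta\log^+\|D\Phi_{-t}(y)\|+(1-\theta)\log\det D\Phi_{-t}(y),\qquad 
\rho_\theta=\lim_{t\to\infty}\frac1t\max_\Lambda H_t .$$

The limit exists by subadditivity, and it is continuous in $\theta$.

**Theorem 2** Let $g$ be $C^r$, let $1/r\le\theta\le1$, and assume

$$a>\rho_\theta+(1-\theta)h .$$

Then for almost every response whose limit set lies in $\Lambda$, there is a trajectory $z(t)$, $t\ge T$, of $g$ such that $|y(t)-z(t)|\to0$ exponentially. If $G$ is $C^2$ and $Z$ is a given set of measure zero, we can also require $z(T)\notin Z$.

For $\theta=1$ the first conclusion holds for every such response; this is the case known from [2, 3].

**Proof** By continuity in $\theta$ we may assume $\theta>0$ and $r<\infty$. Cut off $g$ far from $\Lambda$ so that $\Phi$ is complete. Write $\rho=\rho_\theta$, and fix $\zeta$ with $0<\zeta<a/2$ and $\rho+(1-\theta)h+8\zeta<a$. Suppose first that $\theta<1$. Then $r\ge2$ and $\sigma=1/(1-\theta)\ge r/(r-1)$.

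*Choice of constants.* Put $P=\Phi_{-\tau}$ and $J=\det DP$. Since $\log L=O(\tau)$, we can fix $\tau$ so large that $K\log L\le e^{\zeta\tau}$ and

$$J\le A^{\sigma-1}J=e^{\sigma H_\tau}\le e^{\sigma(\rho+\zeta)\tau}\quad\text{on }\Lambda.\tag{3}$$

Take $\varepsilon$ as in Lemma 1. By continuous dependence of solutions, after decreasing $\varepsilon$ we have for all large $t$

$$\exp\Big(-\int_{t-\tau}^t\operatorname{div}_yG\Big)\le e^{\zeta\tau}J(b)
\quad\text{whenever } b\in\Lambda,\ |y(t)-b|\le2\varepsilon,\tag{4}$$

the integral being taken along the response.

The entropy of $P$ on $\Lambda$ is $\tau h$. Choose $m_0$ so that $\Lambda$ has an $(m_0,\varepsilon/2)$-spanning set with at most $e^{(h+\zeta)\tau m_0}$ points. Choose $\eta\le\varepsilon$ so that a point within $2\eta$ of $b\in\Lambda$ follows the $P$-orbit of $b$ to within $\varepsilon/2$ for $m_0$ steps. Concatenating orbit segments of the spanning set, we obtain:

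(∗) The points whose iterates $P^i$, $0\le i\le m$, stay within $2\eta$ of $\Lambda$ are covered by at most $Ce^{(h+\zeta)m\tau}$ sets $B(b_0,\dots,b_m)$.

For a large integer $T_0$, let $\Omega$ be the compact set of initial values with $|y(0)|\le T_0$ and $\operatorname{dist}(y(t),\Lambda)\le\eta$ for all $t\ge T_0$. It suffices to treat each such $\Omega$. Below, $T\ge T_0$ is an integer, and constants $C$ do not depend on $T$, $s$ or $m$.

*The mean estimate.* For $T\le u\le s$ put $z(u,s)=\Phi_{u-s}(y(s))$. Call the response *tracked at* $s$ if $|z(u,s)-y(u)|\le\eta$ for all $u\in[T,s]$. Define

$$N(s)=\max_{T\le u\le s}\|D\Phi_{u-s}(y(s))\|$$

if it is tracked at $s$, and $N(s)=0$ otherwise. We show that

$$\int_\Omega N(s)\,dy(0)\le Ce^{(\rho+(1-\theta)h+5\zeta)s}.\tag{5}$$

Up to a constant factor, $N(s)$ is bounded by the largest $\|DP^m(y(s))\|$ with $0\le m\tau\le s-T$. Fix such an $m$. For a tracked response, $y(s)$ lies in one of the sets $B=B(b_0,\dots,b_m)$ of (∗), and then $|y(s-i\tau)-b_i|\le2\varepsilon$ for $i\le m$.

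Divide $[T_0,s]$ into intervals of length $\tau$, starting from $s$ and leaving a remainder shorter than $\tau$. Apply (4) with $b=b_i$ on the first $m$ of them. On the others apply (4) with a nearest point of $\Lambda$, and then (3). By Liouville's formula, the reciprocal of the Jacobian of the injective map $y(0)\mapsto y(s)$ is at most

$$Ce^{\zeta s}\,e^{\sigma(\rho+\zeta)(s-m\tau)}\prod_{i<m}J(b_i).$$

Change variables, and use Lemma 1 and (3). The integral of $\|DP^m(y(s))\|^\sigma$ over the tracked responses with $y(s)\in B$ is at most $Ce^{(\sigma(\rho+\zeta)+2\zeta)s}$. Summing over $B$ and $m$ gives

$$\int_\Omega N(s)^\sigma\,dy(0)\le Ce^{(\sigma(\rho+\zeta)+h+4\zeta)s}.$$

Hölder's inequality now gives (5).

If $\theta=1$, then $\rho\ge0$, and we simply choose $\tau$ and $\eta$ so that $\|DP\|\le e^{(\rho+2\zeta)\tau}$ within $2\eta$ of $\Lambda$. Then $N(s)\le Ce^{(\rho+2\zeta)s}$ at every point of $\Omega$, and again (5) holds.

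*Shadowing.* The error $E(s)=G(x(s),y(s))-g(y(s))$ satisfies $|E(s)|\le Ce^{-(a-\zeta)s}$. Put

$$I_T=\int_T^\infty e^{\zeta s}N(s)\,|E(s)|\,ds,\qquad \Omega_T=\{y(0)\in\Omega:\ I_T<\eta/2\}.$$

By (5), $\int_\Omega I_T\le Ce^{-\zeta T}$. Hence the sets $\Omega_T$ cover almost all of $\Omega$.

Fix a response starting in $\Omega_T$. We have $z(u,u)=y(u)$ and $\partial_sz(u,s)=D\Phi_{u-s}(y(s))E(s)$. Thus, if the response is tracked throughout $[T,s]$,

$$|z(u,s)-y(u)|\le\int_u^sN|E|\le e^{-\zeta u}\eta/2\qquad(T\le u\le s).\tag{6}$$

It is tracked at $T$, so by (6) and continuity it is tracked forever. Therefore $z(u)=\lim_{s\to\infty}z(u,s)$ exists. It is a trajectory of $g$, and $|z(u)-y(u)|\le e^{-\zeta u}\eta/2$.

Finally let $G$ be $C^2$. The injective map $W_s:y(0)\mapsto z(T,s)$ has Jacobian

$$\exp\Big(\int_0^T\operatorname{div}_yG+\int_T^s\big[\operatorname{div}_yG(x(u),y(u))-\operatorname{div}g(z(u,s))\big]du\Big).$$

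By (6) this is bounded below on $\Omega_T$ by some $c_T>0$ independent of $s$. For an open set $O\supset Z$, Fatou's lemma shows that the points of $\Omega_T$ with $\lim_s W_s\in O$ have measure at most $\operatorname{meas}(O)/c_T$. This can be made arbitrarily small. QED

Taking for $Z$ the nonconvergent states of $g$, we see that Theorem 2 also applies to limit nets that are only almost convergent, even if they have chaotic invariant sets. For convergent nets the hypothesis reduces to linear algebra at the saddles, which need not be hyperbolic or isolated.

**Theorem 3** Let $g$ be $C^r$ and convergent. Suppose there is $\theta\in[1/r,1]$ such that

$$-a<\theta\,\operatorname{Re}\mu+(1-\theta)\operatorname{trace}Dg(q)$$

for every saddle $q$ and every eigenvalue $\mu$ of $Dg(q)$. Then almost every response converges.

**Proof** Let $\Lambda$ be the closure of the union of the limit sets of the nonconvergent responses; we may suppose it nonempty. It is compact and invariant under $\Phi$. By a theorem of Markus [11], a response whose limit set meets the basin of an asymptotically stable equilibrium converges to that equilibrium. Basins are open, so all equilibria in $\Lambda$ are saddles.

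By Poincaré recurrence, the ergodic measures of $\Phi_{-1}$ on $\Lambda$ are point masses at equilibria. The variational principle gives $h=0$.

For a subadditive sequence of continuous functions over a continuous map of a compact metric space, the growth rate of the maxima equals the supremum of the growth rates for ergodic measures [12]. Hence

$$\rho_\theta=\max_q\Big[\theta\max_\mu(-\operatorname{Re}\mu)^+-(1-\theta)\operatorname{trace}Dg(q)\Big],$$

where $q$ runs over the compact set of equilibria in $\Lambda$. If $Dg(q)$ has an eigenvalue with negative real part, the bracket is less than $a$ by hypothesis. Otherwise it is at most 0. Theorem 2 therefore applies, and a response asymptotic to a trajectory of $g$ converges. QED

Part (a) of Theorem 1 follows on taking $\theta=1/r$ if $d<c$, and $\theta=1$ otherwise. By Fubini's theorem, if the hypothesis of Theorem 3 holds for almost every $x(0)$, then almost every trajectory of (1) converges.

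As an illustration take an additive net

$$\dot y_i=-\gamma_iy_i+\sum_jw_{ij}f_j(y_j)+k_i(x),$$

with $\gamma_i>0$, $w_{ii}\ge0$, and bounded increasing $C^\infty$ functions $f_j$. Its trace is everywhere at least $-\sum\gamma_i$. So if the limit net is convergent, *any input with rate exceeding the total leak $\sum\gamma_i$ makes almost every response converge, whatever the weights and gains.* The eigenvalue bound, in contrast, depends on both.

## Nonconvergent cascades

We build the examples on manifolds from which trajectories are allowed to escape. The next lemma transfers them to Euclidean space.

**Lemma 2** Let $g_0,f_0$ be $C^r$ vector fields on a $C^\infty$ manifold $M$. Assume $g_0$ has finitely many equilibria, all hyperbolic, with eigenvalues of real part $>-c$ and traces $>-d$. Assume every forward trajectory of $g_0$ with compact closure converges. Suppose

$$\dot x=-ax,\qquad\dot y=g_0(y)+xf_0(y)$$

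has a nonempty set of nonconvergent trajectories for which $y(t)$, $t\ge0$, stays in a fixed compact set $N$. Then some $C^r$ cascade (2), with a bounded attracting set, hyperbolic equilibria and $g$ of type $(c,d)$, has nonconvergent trajectories. They fill a set of positive measure if the given ones do.

**Proof** Enlarge $N$ to contain the equilibria. Embed $M$ as a closed submanifold of some $\mathbf R^l$, and identify a tubular neighborhood with a neighborhood of the zero section in the normal bundle. Lift $g_0$ and $f_0$ horizontally by a metric connection. To the lift of $g_0$ add the radial field that contracts normal vectors at a small rate $\eta$.

Let $U$ be a compact neighborhood of $N$ in $\mathbf R^l$ inside the tubular neighborhood. Cutting off, we get fields $g_1,f_1$ on $\mathbf R^l$ which equal the lifts near $U$, and equal $-\eta y$ and $0$ outside a ball. A forward trajectory of $g_1$ that stays in $U$ converges to an equilibrium of $g_0$.

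Let $\psi\ge0$ be smooth, zero near $N$, and equal to a large constant $\Psi$ outside a fixed compact neighborhood $V\subset\operatorname{int}U$ of $N$. Let $\chi:\mathbf R\to[0,1]$ be smooth, equal to 1 for $w\le2$ and to 0 for $w\ge3$. The required cascade is $\dot x=-ax$ together with

$$\dot y=\chi(w)g_1(y)-\eta(1-\chi(w))y+xf_1(y),\qquad
\dot w=-\eta w(w-1)(w-4)+\chi(w)\psi(y).$$

A bounded set attracts all its trajectories.

Put $x=0$. If $w$ ever exceeds 1, then $(y,w)\to(0,4)$. Otherwise $y$ follows $g_1$, and eventually $|w|\le1$. Were $y$ outside $U$ at a late time, it would stay outside $V$ for a time $t_0>0$ independent of $\Psi$. Meanwhile $w$ would rise by at least $(\Psi-\eta)t_0$, which exceeds 2 for large $\Psi$. So $y$ eventually stays in $U$ and tends to an equilibrium $q$, and then $w$ tends to 0 or 1.

Thus the limit net is convergent, with equilibria $(q,0)$, $(q,1)$ and $(0,4)$. The new eigenvalues are nonzero and $O(\eta)$, so it has type $(c,d)$ for small $\eta$.

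Lastly, start over one of the given nonconvergent trajectories, with a small normal component and $|w|<1/2$. The normal component and $w$ decay, $\psi$ stays zero, and the projection to $M$ is the given trajectory. QED

Our manifolds are *circuits* of boxes and tubes. A *box* is the region $|\xi|,|s|\le1$ in the space of variables $(\xi,s)$ or $(\xi,s,u,v)$. It carries a diagonal hyperbolic linear field which contracts $\xi$ and expands $s$. Its *entrance* is the face $\xi=1$ and its *exit* is the face $s=1$.

A *tube* is a product $[0,1]\times O$, traversed in unit time. It joins an open subset $O$ of one exit to the next entrance by a $C^\infty$ diffeomorphism onto an open set. We take $O$ to consist of the points with $|\xi|<1/2$ whose image has $|s|<1/2$. Unless stated otherwise, the new $s$ is the old $\xi$.

With flow-box coordinates across the faces, the tubes and the interiors of the boxes form a $C^\infty$ manifold with a $C^\infty$ vector field. A trajectory entering a box with $s<0$ escapes. A bounded trajectory remaining in one box converges. So the convergence hypothesis of Lemma 2 holds if no trajectory with $x=0$ goes around the circuit infinitely often.

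Inside a tube we may add a transverse field, multiplied by a bump function of the coordinate in $[0,1]$. In this way we realize a *shear* $v\mapsto v+\varphi(\xi,u)$, or its analogue with $u,v$ exchanged, by a field as smooth as $\varphi$. A term proportional to $x$ likewise realizes a *kick*, which adds $\pm X$ to one coordinate, where $X$ is the value of $x$ on entering the tube.

**Proof of Theorem 1(c), and of 1(b) when $a<\min(c,d)$** Use one box, $\dot\xi=-\mu\xi$, $\dot s=\nu s$, with $\mu>a$. The tube gives the kick $\xi\mapsto\xi-X$ and is attached with a half twist, $s=-\xi$. When $x=0$, a trajectory entering with $s>0$ returns with $s<0$ and escapes.

Now enter with $x,s>0$. Put $\kappa=(\mu-a)/\nu$ and $\varrho=s^\kappa/x$. Then $X=xs^{a/\nu}\le x$, and for $\varrho\le1$ the return map is

$$x'=e^{-a}X,\qquad s'=X(1-\varrho),\qquad \varrho'=e^aX^{\kappa-1}(1-\varrho)^\kappa .$$

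For small $x_*$, trajectories all of whose returns satisfy $0<x<x_*$ and $0<\varrho\le1$ stay in one compact set and do not converge.

If $a<\min(c,d)$, choose $\nu>0$ and $\mu$ with $a+\nu<\mu<\min(c,d)$. Then $\kappa>1$, and the open set $\{0<x<x_*,\ 0<\varrho<1/2\}$ is mapped into itself. Lemma 2 gives (b).

If $a<c$, choose $\mu=\nu\in(a,c)$. The trace is 0 and $0<\kappa<1$. Consider the strip $\{0<x<x_*,\ 1/2\le\varrho\le1\}$. We have $\varrho'>1$ on one side and $\varrho'=0$ on the other. Hence every compact arc crossing the strip has a subarc whose image is an arc crossing the strip. Nested subarcs give a point all of whose returns lie in the strip. Lemma 2 gives (c). QED

There remains the case $r<\infty$, $d<c$, $d\le a<a_r$. The plan is to fold a set of states many times, kick it, and unfold it. Without input the unfolding is exact. With input it magnifies the kick enough to decide whether the trajectory goes around again. The use of small rapid wiggles near a saddle connection goes back to Misiurewicz [13]. Burguet [14] used them to obtain exponential stretching on a set of positive measure.

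**Proof of Theorem 1(b) in the remaining case**

*The circuit.* Replace $c,d$ by slightly smaller numbers, so that $b=c-d>0$ and $d<a<d+b/r$. Put $\lambda=c/b>1$, and choose $m$ with

$$(a-d)\lambda^m<b(\lambda^m-1)/r .$$

Take $0<\gamma<a-d$ with $d+3\gamma$ less than the original $d$. Define $\beta\in(0,1/r)$ by

$$\beta b(\lambda^m-1)=(a-d)\lambda^m-\gamma/4.\tag{7}$$

Take $\delta>0$ with $(2^{m+1}+a)\delta\le\gamma/4$ and $2^m\delta<\beta d$. After these choices we take $\varepsilon$ small, in particular less than $\delta/4$, and then $T_*$ large. Constants $C$ do not depend on the variable $T$ introduced below.

Set $\tau_j=\lambda^j-\lambda^{j-1}$ and $\tau_*=2(d+\gamma)/d$. Note that $b\tau_j=d\lambda^{j-1}$ and $c\tau_j=d\lambda^j$. The boxes, in order, are $Q_0,Q_1,\dots,Q_m,Q_m^-,\dots,Q_1^-,Q_*$, with these eigenvalues:

| box | $\xi$ | $s$ | $u$ | $v$ | passage time |
|---|---|---|---|---|---|
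| $Q_0$ | $-\varepsilon$ | $\varepsilon$ | $-\varepsilon$ | $-d-2\gamma$ | $T$ |
| $Q_j$ | $-\varepsilon/\tau_j$ | $\varepsilon/\tau_j$ | $b$ | $-c$ | $\tau_jT$ |
| $Q_j^-$ | $-\varepsilon/\tau_j$ | $\varepsilon/\tau_j$ | $-b$ | $c$ | $\tau_jT$ |
| $Q_*$ | $-d$ | $\varepsilon/\tau_*$ | $-\varepsilon/\tau_*$ | $-\varepsilon/\tau_*$ | $\tau_*T$ |

They satisfy the strict bounds of Lemma 2 for the original $c,d$. The last column refers to a trajectory entering $Q_0$ with $s=e^{-\varepsilon T}$. Such a trajectory enters every box with this same $s$, and leaves $Q_*$ with $\xi=e^{-2(d+\gamma)T}$.

For $\xi=e^{-\varepsilon T}$ put

$$N_j=e^{\beta d\lambda^{j-1}T},\qquad \varphi_j(\xi,u)=e^{-d\lambda^{j-1}T}\sin(N_ju),$$

and put $\varphi_j=0$ for $\xi\le0$. As $\xi\downarrow0$, the derivatives of $\varphi_j$ of order at most $r$ are $O(\xi^{d(1-r\beta)/\varepsilon-r})$, locally uniformly in $u$. Since $\beta<1/r$, the function $\varphi_j$ is $C^r$ for small $\varepsilon$. The tubes act as follows.

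- The tube entering $Q_j$, $1\le j\le m$, applies $S_j(u,v)=(v+\varphi_j(\xi,u),\,u)$.
- The tube from $Q_m$ to $Q_m^-$ gives the kick $v\mapsto v+X$.
- The tube leaving $Q_j^-$ applies $S_j^{-1}$.
- The tube from $Q_*$ to $Q_0$ preserves $u,v$ and is attached by $s=v^2-\xi$. In this tube $|v|<1$.

*The return map.* Enter $Q_0$ at $(s,u,v)$ with $s=e^{-\varepsilon T}$ and $x=e^{-at}$. Define

$$u_0=e^{-2\gamma T}v,\qquad u_1=e^{-\varepsilon T}u,\qquad u_{j+1}=u_{j-1}+\sin(N_ju_j).\tag{8}$$

On leaving $Q_j$, $0\le j\le m$, the last two coordinates are $(u_{j+1},\,e^{-d\lambda^jT}u_j)$.

The kick is $X=e^{-a(t+\lambda^mT+m)}$. The second half of the circuit runs the recursion (8) backward from the kicked values, producing numbers $u_j+\Delta_j$. Here $\Delta_{m+1}=0$, $\Delta_m=Xe^{d\lambda^mT}$, and

$$\Delta_{j-1}=\Delta_{j+1}-\big[\sin (N_j(u_j+\Delta_j))-\sin (N_ju_j)\big].\tag{9}$$

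By (7),

$$\Delta_mN_1\cdots N_m=e^{-\gamma T/4-a(t+m)}.\tag{10}$$

The values on returning to $Q_0$ are

$$u'=e^{-\varepsilon T}(u_1+\Delta_1),\qquad v'=e^{-(d+\varepsilon)T}(u_0+\Delta_0),$$

$$s'=e^{-2dT}\big[e^{-2\varepsilon T}(u_0+\Delta_0)^2-e^{-2\gamma T}\big],\qquad
t'=t+(2\lambda^m-1+\tau_*)T+2m+2.\tag{11}$$

When $x=0$ the formulas for $u',v',s'$ hold with all $\Delta_j=0$. If $|v|<1$ they give $s'<0$. So no trajectory with $x=0$ goes around infinitely often.

*Trajectories that go around again.* Let $R$ be the return map in the coordinates $(t,s,u,v)$, and let

$$D=\{T\ge T_*,\ \ 0\le t\le\delta T,\ \ |u|\le1,\ \ |v|\le1\}.$$

Put $\omega_j=e^{-2^j\delta T}$, so that $N_j\omega_j\ge4$ on $D$. Let $B\subset D$ be the *bad* set, where $|\cos(N_ju_j)|<\omega_j$ for some $j$ with $1\le j\le m$. On $D\setminus B$ we claim

$$\tfrac14N_j\omega_j|\Delta_j|\le|\Delta_{j-1}|\le2N_j|\Delta_j|,\qquad j=m,\dots,1 .$$

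Assume this for the indices above $j$. Then $|\Delta_{j+1}|\le|\Delta_j|$, and (10) gives $N_j|\Delta_j|\le2^me^{-\gamma T/4}\le\omega_j/2$. By the mean value theorem, the bracket in (9) has absolute value between $N_j\omega_j|\Delta_j|/2$ and $N_j|\Delta_j|$. The claim follows.

Multiplying these inequalities, and using (10) and $t\le\delta T$, we get

$$C^{-1}e^{-\gamma T/2}\le|\Delta_0|\le2^me^{-\gamma T/4},\qquad|\Delta_1|\le|\Delta_0| .$$

Since $|u_0|\le e^{-2\gamma T}$, (11) gives $0<s'\le e^{-2dT}$. Writing $s'=e^{-\varepsilon T'}$, we have

$$T'\ge(2d/\varepsilon)\,T\ge2T.\tag{12}$$

Also $|u'|,|v'|\le1$, and $t'\le\delta T'$ for small $\varepsilon$. Hence $R$ maps $D\setminus B$ into $D$.

During such a circuit $|u|,|v|\le m+2$, while $s$ at each entrance and $\xi$ at each exit lie in $(0,1/4]$. So the trajectories that start in $D$ and never meet $B$ stay in one compact subset of the manifold, and they do not converge. It remains to show that they have positive measure.

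*The bad set is thin.* Fix $t,s,v$, and regard each $u_j$ as a function of $u_1\in[-1,1]$, with derivative $\partial u_j$. Let $Y_j$ be the set where $|\cos(N_iu_i)|\ge\omega_i$ for $1\le i<j$. From (8),

$$\partial u_{j+1}=\partial u_{j-1}+N_j\cos(N_ju_j)\,\partial u_j .$$

By induction, on $Y_j$ we have $|\partial u_j|\ge|\partial u_{j-1}|$ and $|\partial u_j|\ge\prod_{1\le i<j}(N_i\omega_i/2)$.

On each component of $Y_j$, the function $u_j$ is therefore monotone, and it is bounded by $m+1$. Such a component contains at most $CN_j$ components of $Y_{j+1}$, and its remaining part has length at most $C\omega_j/\prod_{1\le i<j}N_i\omega_i$. So $Y_j$ has at most $C\prod_{1\le i<j}N_i$ components, and

$$\operatorname{meas}(Y_j\setminus Y_{j+1})\le C\,\omega_j\Big/\prod_{1\le i<j}\omega_i=Ce^{-2\delta T}.$$

Thus for fixed $t,s,v$ the bad values of $u$ have measure at most $Ce^{(\varepsilon-2\delta)T}$.

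*Most points avoid it forever.* Being a return map of a flow, $R$ is injective. Each tube preserves volume in the coordinates $(t,s,u,v)$, and the Jacobians of $Q_j$ and $Q_j^-$ cancel. The boxes $Q_0$ and $Q_*$ then give

$$|\det DR|\ge e^{-(3d+5\gamma)T}.$$

Let $D_k$ be the set of points of $D$ whose first visit to $B$ occurs at the $k$-th iterate, $k\ge0$. Let $T_0,\dots,T_k$ be the successive values of $T$. By (12), $T_k\ge2^kT_*$ and $T_0+\dots+T_{k-1}\le\varepsilon T_k/d$. For small $\varepsilon$ it follows that $|\det DR^k|\ge e^{-\delta T_k/4}$ on $D_k$.

Put $s_*=e^{-\varepsilon T_*}$. Change variables by $R^k$ and integrate first over $u,v,t$:

$$\operatorname{meas}D_k\le\int_{\{s:\ T\ge2^kT_*\}}C\,T\,e^{(\varepsilon-2\delta+\delta/4)T}\,ds\le s_*\,e^{-2^k\delta T_*}.$$

On the other hand $\operatorname{meas}D\ge4\delta T_*s_*$. For large $T_*$ this exceeds $\sum_k\operatorname{meas}D_k$. So the points of $D$ that never meet $B$ have positive measure. Since $D$ is transverse to the flow, their trajectories fill a set of positive measure, and Lemma 2 completes the proof. QED

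## References

[1] M. W. Hirsch, "Convergence in cascades of neural networks," 1989.

[2] M. W. Hirsch, "Asymptotic phase, shadowing and reaction-diffusion systems," in *Differential Equations, Dynamical Systems and Control Science*. New York: Dekker 1994, pp. 87–99.

[3] M. Benaïm and M. W. Hirsch, "Asymptotic pseudotrajectories and chain recurrent flows, with applications," *J. Dynam. Differential Equations*, vol. 8 (1996), pp. 141–176.

[4] S. J. Schreiber, "Expansion rates and Lyapunov exponents," *Discrete Contin. Dynam. Systems*, vol. 3 (1997), pp. 433–438.

[5] K. Mischaikow, H. Smith and H. R. Thieme, "Asymptotically autonomous semiflows: chain recurrence and Lyapunov functions," *Trans. Amer. Math. Soc.*, vol. 347 (1995), pp. 1669–1685.

[6] J. Welde, M. D. Kvalheim and V. Kumar, "A compositional approach to certifying the almost global asymptotic stability of cascade systems," arXiv:2303.15535.

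[7] H. R. Thieme, "Asymptotically autonomous differential equations in the plane," *Rocky Mountain J. Math.*, vol. 24 (1994), pp. 351–380.

[8] Y. Yomdin, "Volume growth and entropy," *Israel J. Math.*, vol. 57 (1987), pp. 285–300.

[9] D. Burguet, "Symbolic extensions in intermediate smoothness on surfaces," *Ann. Sci. École Norm. Sup.*, vol. 45 (2012), pp. 337–362.

[10] D. Burguet, "SRB measures for $C^\infty$ surface diffeomorphisms," arXiv:2111.06651.

[11] L. Markus, "Asymptotically autonomous differential systems," in *Contributions to the Theory of Nonlinear Oscillations III*. Princeton University Press 1956, pp. 17–29.

[12] S. J. Schreiber, "On growth rates of subadditive functions for semiflows," *J. Differential Equations*, vol. 148 (1998), pp. 334–350.

[13] M. Misiurewicz, "Diffeomorphism without any measure with maximal entropy," *Bull. Acad. Polon. Sci.*, vol. 21 (1973), pp. 903–910.

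[14] D. Burguet, "Entropy of physical measures for $C^\infty$ dynamical systems," *Comm. Math. Phys.*, vol. 375 (2020), pp. 1201–1222.
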